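# Derivative-Free Sampling under a Log-Sobolev Inequality: Optimal Query Complexity and Parallel Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard derivative-free samplers use about $\kappa d$ evaluations of a smooth log-density on $\mathbb R^d$, where $\kappa$ is the condition number. Known lower bounds account for each of these two factors, but not for their product. We prove that $\widetilde\Omega(\kappa d)$ evaluations are necessary for targets satisfying a log-Sobolev inequality. The bound applies to all randomized algorithms, even when each evaluation returns an exact real number. More generally, we show that the optimal number of rounds with $K$ parallel evaluations per round is $\widetilde\Theta(\kappa(1+d/K))$. The matching algorithm simulates a rejection-free coordinate chain in parallel, at a cost polylogarithmic in the inverse accuracy. Up to logarithmic factors, speedup is therefore linear up to $d$ processors and saturates there.

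## 1 Introduction

Many problems in Bayesian inference require samples from a density $\pi\propto e^{-f}$ whose potential is available only through a simulator or other black-box code. Gradients are then unavailable, and the dominant cost is the number of evaluations of $f$.

The usual method in this setting is random walk Metropolis. For smooth, strongly log-concave targets it needs $\widetilde O(\kappa d)$ evaluations, by an analysis that rests on isoperimetry [2]. These evaluations are sequential, and spreading them over $K$ processors has proved difficult. Making $K$ proposals at once gains only a factor $O(\log K)$ [15]. Simulating future steps in parallel gives a linear speedup for $K=O(\sqrt d)$, under an additional regularity condition on the Hessian [10].

These results concern particular algorithms. We ask about the problem itself: *how many evaluations does sampling under isoperimetry require, and how many of them can be made at the same time?*

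**Our Contributions.** We answer both questions, up to logarithmic factors, for smooth targets satisfying a log-Sobolev inequality (LSI).

Our main result is a lower bound of $\widetilde\Omega(\kappa(1+d/K))$ rounds. It holds once $d$ exceeds a logarithm of the other parameters, and from a Gaussian initialization with relative entropy $\widetilde O(d)$. For $K=1$ it gives $\widetilde\Omega(\kappa d)$ evaluations. To our knowledge, this is the first lower bound containing the product of the two factors. The proof places many independent search problems on orthogonal subspaces and shows that one evaluation advances only a constant number of them on average.

We match this bound with an algorithm for every $K$. Its basic step changes one random coordinate, so errors made at different steps are nearly orthogonal. As a result, $\widetilde O(d)$ consecutive steps can be computed in logarithmically many parallel sweeps. The algorithm needs no convexity, warm start, or Lipschitz Hessian.

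## 2 Related work

**Derivative-free and parallel sampling.** Grazzi and Zanella [10] prove the $\sqrt d$ speedup mentioned above. They also propose a biased variant for $O(d)$ processors and leave its error unanalyzed. Pozza and Zanella [16] obtain a polynomial speedup using random slices.

With gradients, Picard iteration gives depth polylogarithmic in $d$, using polynomially many gradients per round [19, 1, 22]. Recent algorithms use only $d^{o(1)}$ gradients at fixed condition number and accuracy [14, 11]. Implementing these by finite differences would give nearly linear speedup with a subpolynomial overhead. That route cannot give a polylogarithmic overhead, because $e^{\Omega(\log^{1/3}d)}$ gradient queries are necessary [23].

**Lower bounds.** The closest result is due to Zhou and Suzuki [23], who show that log-Sobolev sampling needs order $\kappa$ queries, up to logarithms, when $d\gtrsim\log^2\kappa$. We gain a further factor $\widetilde\Omega(d)$ for function values. Chewi et al. [6] prove lower bounds for log-concave targets, and Dogariu [9] determines the optimal depth for such targets at fixed condition number.

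**Techniques.** Our upper bound uses the proximal sampler [12, 5]. The inner chain resembles random coordinate Langevin Monte Carlo [8], but its invariance mechanism is that of zig-zag and coordinate samplers [4, 20]. To control concurrent steps, we separate the second moment of an update difference from its squared mean. Yin et al. [21] use this calculation, under the name differential gradient diversity, to prove stability of mini-batch SGD.

Our lower bound uses the random-names argument of Childs et al. [7]. It embeds a graph along segments between well-separated codewords, as in fixed-point lower bounds [18]. It also limits the information in a linear measurement by Gaussian noise, as in sparse recovery [17].

## 3 Problem Setup

Let $f\in C^2(\mathbb R^d)$ and let $\pi\propto e^{-f}$ be a probability measure. We write $\gamma$ for the standard Gaussian measure and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

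**Definition 1 ($\beta$-smooth).** $\|\nabla^2f(x)\|_{\rm op}\le\beta$ for all $x$.

**Definition 2 (LSI with constant $C_{\rm LS}$).** $\operatorname{Ent}_\pi(\psi^2)\le2C_{\rm LS}\,\mathbb E_\pi\|\nabla\psi\|^2$ for all smooth $\psi$.

The condition number $\beta C_{\rm LS}$ is invariant under rescaling, so we normalize $\beta=1$.

**Definition 3 (target class).** For $\kappa\ge1$, the class $\mathcal F(d,\kappa,\Delta)$ consists of the $1$-smooth $f$ for which $\pi$ satisfies an LSI with constant $\kappa$ and $\mathrm{KL}(\gamma\|\pi)\le\Delta$.

**Parallel algorithms.** An algorithm runs for $T$ rounds. In each round it chooses $K$ points, using earlier answers and its own randomness, and receives the exact values of $f$ at those points. It then outputs a point. It has accuracy $\epsilon$ if the output is within total variation distance $\epsilon$ of $\pi$ for every $f$ in the class. Computation between rounds is free.

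**Theorem 1 (informal main result).** *Suppose that $d$ is at least logarithmic in $\kappa dK$, and that $\Delta$ lies between $d$ times a logarithmic factor and a polynomial in $\kappa d$. Then the optimal number of rounds, for constant or inverse polynomial accuracy, is*
$$\widetilde\Theta\big(\kappa(1+d/K)\big).$$

Theorems 3 and 4 give the precise statements.

## 4 Orthogonal Increments and Linear Speedup

We first consider $\nu\propto e^{-g}$ with $I\preceq\nabla^2g\preceq3I$.

### 4.1 A Rejection-free Coordinate Chain

An accept/reject decision is discontinuous in the current state, which obstructs fixed-point iteration. We replace it by a Lipschitz rule.

For $a,u\in[-1,1]$, let $\Psi(a,u)$ be the unique $v\in[-1,1]$ satisfying
$$v+\tfrac a2(1-v^2)=u.$$
For $|a|>1$, set $\Psi(a,u)=\Psi(\operatorname{sign}a,u)-(a-\operatorname{sign}a)/3$.

**Definition 4 (coordinate chain).** Fix $0<h\le1/108$ and let $s=\sqrt{3h}$. Draw $i$ uniformly from $[d]$, $U$ uniformly from $[-1,1]$, and $V\sim\mathrm{Exp}(1)$, independently. Set
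$$F(x)=sV\,\Psi\big(s\,\partial_ig(x),U\big)\,e_i.$$
Let $P$ be the transition kernel of $x\mapsto x+F(x)$.

**Lemma 1.** *The chain has the following properties.*

*(a) For any $x,x'$, with $\zeta=\nabla g(x)-\nabla g(x')$,*
$$\mathbb E[F(x)-F(x')]=-\frac hd\zeta,\qquad \mathbb E\|F(x)-F(x')\|^2\le\frac{18h^2}{d}\|\zeta\|^2.$$

*(b) $W_2^2(\mu P,\mu'P)\le(1-h/d)W_2^2(\mu,\mu')$ for all $\mu,\mu'$.*

*(c) $W_2(\nu P,\nu)\le C\sqrt d\,e^{-1/(144h)}$.*

**Remark.** By (a), a sum of $b$ independent increment differences has second moment $O(h^2\|\zeta\|^2(b/d+b^2/d^2))$. This remains small up to $b\asymp d$. The triangle inequality alone would give $O(h^2\|\zeta\|^2b^2/d)$, which permits only $b\asymp\sqrt d$.

### 4.2 Parallel Simulation

Draw independent copies $F_0,\dots,F_{N-1}$ in advance, and let $x_{k+1}=x_k+F_k(x_k)$ be the serial chain. Define $\widetilde F_k$ by replacing $\partial_i g(x)$ in $F_k$ with $(g(x+\tau e_i)-g(x))/\tau$. The Picard iterates are
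$$x_k^{(0)}=x_0,\qquad x_k^{(j+1)}=x_0+\sum_{t<k}\widetilde F_t\big(x_t^{(j)}\big).$$
One *sweep*, from $j$ to $j+1$, needs $2N$ evaluations. All their locations are known when the sweep begins.

**Lemma 2.** *Let $A_j=\max_{k\le N}e^{-12hk/d}\|x_k^{(j)}-x_k\|_{L^2}$. Then $A_{j+1}\le A_j/2+N\tau$.*

### 4.3 Round Complexity

**Theorem 2 (well-conditioned targets).** *Let $D\ge\sqrt d$, $\delta\in(0,1/2]$ and $\lambda=\log(2D/\delta)$. Given $x_0$ with $\|\nabla g(x_0)\|\le D$, one can sample within total variation distance $\delta$ of $\nu$ using $O(\lambda)$ sweeps of $O(d\lambda^2)$ evaluations each.*

**Theorem 3 (log-Sobolev targets).** *Let $\epsilon\in(0,1/2]$ and $\Lambda=\log(2\kappa(d+\Delta)/\epsilon)$. For every $K\ge1$, there is an algorithm with accuracy $\epsilon$ on $\mathcal F(d,\kappa,\Delta)$ and*
$$T\le C\kappa\Lambda^2\Big(1+\frac{d\Lambda^2}{K}\Big).$$

We prove the results of this section in Appendix A.

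## 5 Worst-case Optimality

**Theorem 4 (lower bound).** *Let $Q=200\kappa dK$ and $\ell=\log Q$. Suppose that $d\ge C\ell$ and $\Delta\ge Cd\log\ell$. Every algorithm with accuracy $1/2$ on $\mathcal F(d,\kappa,\Delta)$ satisfies*
$$T\ge\frac{c\kappa}{\ell^{10}}\Big(1+\frac dK\Big).$$

The construction has three parts. Throughout this section, $Q$ is sufficiently large and $L$ is an integer with $100\le L\le Q$. We will choose $L$ of order $\sqrt\kappa/\ell^4$. All proofs are in Appendix B.

### 5.1 A Graph with a Hidden Direction

**Lemma 3.** *There is a connected $6$-regular Cayley graph $G$, generated by three elements and their inverses, with the following properties.*

*(a) It has $n$ vertices, where $Q\le n\le Q^C$.*

*(b) Its girth is at least $10\log_5Q$, and its diameter is $O(L\ell)$.*

*(c) There is a homomorphism from $G$ onto $\mathbb Z_L$ sending the three generators to $1,0,0$.*

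Call the image of a vertex in $\mathbb Z_L$ its *level*. A vertex is *far* if its level has circular distance greater than $L/100$ from zero.

Let $M=nQ^4$. Give the identity, which we call the root, the name $0$. Give the other vertices distinct uniformly random names in $[M]$. A *graph query* submits a name and receives the unordered set of its neighbors' names, or the empty set if the name is unused. The root's neighbors are given for free. A *hit* is a used name in $[M]$ that has been queried, with each name counted once.

**Lemma 4.** *Let $t_0=\lfloor L^2/(240000\ell)\rfloor$. For any procedure making fewer than $Q$ graph queries, the following holds with probability $1-O(Q^{-2})$. If it queries the name of a far vertex, then it uses more than $t_0$ rounds and makes more than $t_0$ hits.*

### 5.2 From the Graph to a Density

Fix unit vectors $u_1,\dots,u_M\in\mathbb R^r$ with $|\langle u_a,u_b\rangle|\le1/50$ for $a\ne b$, where $\log M\le r=O(\ell)$. Normalized random sign vectors show that such a family exists. Put
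$$u_0=0,\qquad J=r^2,\qquad \rho=\sqrt{2J},\qquad p_a=8\rho u_a.$$
For a pair of names $e=\{a,b\}$, define a tube around the segment from $p_a$ to $p_b$ by
$$\phi_e(x)=\int_0^1\mathsf k\big(x-(1-t)p_a-tp_b\big)\,dt,\qquad \mathsf k(z)=\big(1-\|z\|^2/\rho^2\big)_+^J.$$
For a set $A$ of pairs, let
$$B_A(x)=\log\Big(1+e^{\|x\|^2/2}\sum_{e\in A}\phi_e(x)\Big).$$
If $E$ is the edge set of the named graph, then the measure proportional to $e^{B_E}\gamma$ is a mixture of one Gaussian and one tube per edge.

Define $\mathcal N(x)=\{a\in[M]:\langle x,u_a\rangle\ge2\rho\}$ when $\|x\|\le9\rho$, and $\mathcal N(x)=\emptyset$ otherwise. Call the point $x$ *far* if $\mathcal N(x)$ contains the name of a far vertex. We write $\|\cdot\|_{C^2}$ for the largest of the supremum norms of a function, its gradient and its Hessian.

**Lemma 5.**

*(a) We have $|\mathcal N(x)|\le34$, and every pair $e$ with $\phi_e(x)>0$ meets $\mathcal N(x)\cup\{0\}$.*

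*(b) If $|A|\le\exp(J)$, then $B_A\in C^2$, $0\le B_A\le C\rho^2$, $\|\nabla B_A\|\le C\rho$ and $\|\nabla^2B_A\|_{\rm op}\le C\rho^2$.*

*(c) There are a family $\mathcal A$ of at most $Q^C$ sets of pairs and functions $b_A$ with $\|b_A\|_{C^2}\le C\rho^2$, neither depending on the naming, such that*
$$B_E=\sum_{A\in\mathcal A}\mathbf 1\{A\subseteq E\}\,b_A.$$

**Lemma 6.** *Suppose that $\|\widetilde B-B_E\|_{C^2}\le1/100$, and let $\mu\propto e^{\widetilde B}\gamma$. Then $\mu$ satisfies an LSI with constant $O(L^2\ell^6)$. Moreover, $d\mu/d\gamma\ge1/(5n)$, and the far points have $\mu$-measure at least $0.92$.*

### 5.3 Many Graphs behind One Number

We place $m=\lfloor d/r\rfloor$ independently named graphs, with edge sets $E_1,\dots,E_m$, on disjoint coordinate blocks $x^1,\dots,x^m$. Simply adding their potentials is not enough, since one exact real number could encode the answers to graph queries in every block. We prevent this by perturbing the coefficients in Lemma 5(c).

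Let $\sigma=Q^{-3}/(1+\sum_A\|b_A\|_{C^2})$, and let the $Z_{i,A}$ be independent standard Gaussians. Define
$$\widetilde B_i=B_{E_i}+\sigma\sum_{A\in\mathcal A}Z_{i,A}b_A,\qquad f(x)=\frac12\|x\|^2-\sum_{i=1}^m\widetilde B_i(x^i).\tag{1}$$
The perturbation is drawn once and is part of $f$. The oracle remains exact.

With each evaluation point $x$, and with the output point, associate graph queries to all names in $\mathcal N(x^i)$ in each block $i$.

**Lemma 7.** *Suppose that an algorithm makes $q$ evaluations of (1), where $34(q+1)<Q$. With probability at least $1-Q^{-2}$, the associated graph queries make at most $C(q+1)$ hits in all blocks together.*

Most blocks of a correct sample are far. Each far block requires more than $t_0$ hits by Lemma 4, so Lemma 7 forces $q=\Omega(mt_0)=\widetilde\Omega(\kappa d)$.

## 6 Conclusion and Open Problems

Derivative-free sampling under an LSI requires $\widetilde\Theta(\kappa d)$ evaluations, and these can be arranged in the optimal $\widetilde\Theta(\kappa)$ rounds. We have not optimized the logarithmic factors. Our hard targets for large $\kappa$ are not log-concave, so the results do not determine the optimal evaluation count under strong convexity. It would also be useful to know whether the upper bound can be attained without knowing the smoothness and log-Sobolev constants.

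# Appendix

## A Upper Bound

We will use the following standard fact. If $g$ is $\beta$-smooth and $X$ has density proportional to $e^{-g}$, then
$$\mathbb E\,e^{\langle z,\nabla g(X)\rangle}\le e^{\beta\|z\|^2/2}.\tag{2}$$
To see this, exponentiate $-g(x-z)\ge-g(x)+\langle z,\nabla g(x)\rangle-\beta\|z\|^2/2$ and integrate over $x$. In particular, $\mathbb E\nabla g(X)=0$.

### A.1 Proof of Lemma 1

For $|a|\le1$, differentiating the distribution function shows that $\Psi(a,U)$ has density $(1-av)/2$ on $[-1,1]$. Its mean is $-a/3$, and the extension to $|a|>1$ preserves this identity.

For $|a|\le1$ and $|u|<1$, implicit differentiation gives
$$|\partial_a\Psi|=\frac{1-v^2}{2(1-av)}\le\frac{1+|v|}{2}\le1.$$
Hence $\Psi(\cdot,u)$ is $1$-Lipschitz on all of $\mathbb R$.

**(a)** Use these two facts together with $\mathbb EV=1$, $\mathbb EV^2=2$ and $s^2=3h$, and average over $i$.

**(b)** Co-coercivity gives $\|\zeta\|^2\le3\langle\zeta,x-x'\rangle$. Strong convexity gives $\langle\zeta,x-x'\rangle\ge\|x-x'\|^2$. By (a),
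$$\mathbb E\|x+F(x)-x'-F(x')\|^2\le\|x-x'\|^2-\frac{2h-54h^2}{d}\langle\zeta,x-x'\rangle\le\Big(1-\frac hd\Big)\|x-x'\|^2.$$
Apply this to an optimal coupling of $\mu$ and $\mu'$.

**(c)** Define a signed kernel $\overline P$ in the same way as $P$, but give the value $v$ of $\Psi$ the signed density $(1-sv\partial_ig(x))/2$ on $[-1,1]$, even when $|s\partial_ig(x)|>1$.

Writing $\nu$ also for the density, we have $(1-sv\partial_ig)\nu=\nu+sv\partial_i\nu$. For every $i$, $v$ and $z$,
$$\int_0^\infty e^{-t}(\nu+sv\partial_i\nu)(z-stve_i)\,dt=-\int_0^\infty\frac{d}{dt}\big[e^{-t}\nu(z-stve_i)\big]dt=\nu(z).$$
Averaging over uniform $i$ and $v$ proves that $\nu\overline P=\nu$.

Let $X\sim\nu$ and $a=s\partial_ig(X)$. Given $X$ and $i$, the two kernels agree if $|a|\le1$. Otherwise their difference has total mass at most $2+|a|$ in absolute value. By (2), $\mathbb Ea^2\le1$ and $\mathbb P(|a|>1)\le2e^{-1/(18h)}$. Cauchy–Schwarz gives
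$$\mathrm{TV}(\nu P,\nu)\le Ce^{-1/(36h)}.$$

Let $x^\star$ minimize $g$. Strong convexity and (2) imply $\|X-x^\star\|_{L^4}\le\|\nabla g(X)\|_{L^4}\le C\sqrt d$. Also $\|F(X)\|_{L^4}\le C$, since $|\Psi(a,U)|\le1+|a|$. For a maximal coupling $(X,X')$ of $\nu$ and $\nu P$, we obtain
$$\mathbb E\|X-X'\|^2\le\mathbb P(X\ne X')^{1/2}\|X-X'\|_{L^4}^2\le Cd\,e^{-1/(72h)}.\qquad\square$$

### A.2 Proof of Lemma 2

The finite difference has error at most $3\tau/2$. Thus replacing $\widetilde F_t$ by $F_t$ changes each increment by at most $\tau$ in $L^2$.

By induction, $x_t^{(j)}$ and $x_t$ depend only on the randomness of the steps before $t$. Lemma 1(a) therefore applies conditionally to $F_t(x_t^{(j)})-F_t(x_t)$. Split each such term into its conditional mean and a martingale difference. The martingale differences are orthogonal in $L^2$. With $\varepsilon_t=\|x_t^{(j)}-x_t\|_{L^2}$, this gives
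$$\|x_k^{(j+1)}-x_k\|_{L^2}\le\frac{3h}{d}\sum_{t<k}\varepsilon_t+\Big(\frac{162h^2}{d}\sum_{t<k}\varepsilon_t^2\Big)^{1/2}+N\tau.$$

Put $\theta=12h/d$, so that $\varepsilon_t\le A_je^{\theta t}$. Since $\sum_{t<k}e^{bt}\le e^{bk}/b$ for $b>0$, the right-hand side is at most
$$A_je^{\theta k}\Big(\frac14+\sqrt{\frac{27h}{4}}\Big)+N\tau\le\frac12A_je^{\theta k}+N\tau.\qquad\square$$

### A.3 Proof of Theorem 2

Since $\|x_0-x^\star\|\le D$, the point mass at $x_0$ is within $CD$ of $\nu$ in $W_2$. Lemma 1(b,c) gives, for $k\le N$,
$$W_2(\mathrm{law}(x_k),\nu)\le CDe^{-hk/(2d)}+CN\sqrt d\,e^{-1/(144h)}.\tag{3}$$
Take $h=1/(C_1\lambda)$ and $N=\lceil C_2d\lambda/h\rceil$. Choose $C_2$ and then $C_1$ sufficiently large. Since $d\le e^{2\lambda}$, the right-hand side of (3) at $k=N$ is then at most $\delta^2/(4\sqrt d)$. Inequality (3) also gives $A_0\le CD$.

Now $12hN/d=O(\lambda)$, so Lemma 2 yields
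$$\|x_N^{(j)}-x_N\|_{L^2}\le e^{C\lambda}(2^{-j}CD+2N\tau).$$
This is at most $\delta^2/(4\sqrt d)$ for some $j=O(\lambda)$ and $\tau=e^{-O(\lambda)}$.

Let $\widehat\nu$ be the law of $x_N^{(j)}$. The algorithm outputs this point plus independent noise with law $\gamma_\omega=N(0,\omega^2I)$, where $\omega=\delta/(2\sqrt d)$. Comparing translated Gaussians under an optimal coupling gives
$$\mathrm{TV}(\widehat\nu*\gamma_\omega,\nu*\gamma_\omega)\le\frac{W_2(\widehat\nu,\nu)}{2\omega}\le\frac\delta2.$$
Finally, $\mathrm{KL}(\nu\|\nu(\cdot-z))=\mathbb E[g(X-z)-g(X)]\le3\|z\|^2/2$. Pinsker's and Jensen's inequalities give $\mathrm{TV}(\nu*\gamma_\omega,\nu)\le\sqrt{3\omega^2d/4}\le\delta/2$. $\square$

### A.4 Proof of Theorem 3

The ideal proximal sampler with step size $1/2$ starts from $X_0\sim\gamma$ and iterates
$$Y_k\sim N(X_k,I/2),\qquad X_{k+1}\sim\nu_k\propto\exp\big(-f(x)-\|x-Y_k\|^2\big).$$
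Under an LSI with constant $\kappa$, Chen et al. [5, Theorem 3] prove that
$$\mathrm{KL}(\mathrm{law}(X_k)\|\pi)\le\Big(1+\frac1{2\kappa}\Big)^{-2k}\mathrm{KL}(\mathrm{law}(X_0)\|\pi).$$
Thus $n_0=\lceil C\kappa\Lambda\rceil$ iterations give total variation error at most $\epsilon/3$.

The potential of $\nu_k$ has Hessian between $I$ and $3I$, and its gradient at $Y_k$ is $\nabla f(Y_k)$. To bound this gradient, average (2) over $z\sim N(0,I/2)$, which gives $\mathbb E_\pi e^{\|\nabla f\|^2/4}\le2^{d/2}$. The variational formula for relative entropy then gives $\mathbb E\|\nabla f(X_k)\|^2\le4\Delta+2d$. By smoothness,
$$\mathbb E\|\nabla f(Y_k)\|^2\le9(d+\Delta).$$

Implement each draw from $\nu_k$ by Theorem 2, starting at $Y_k$, with
$$D^2=27n_0(d+\Delta)/\epsilon,\qquad \delta=\epsilon/(3n_0).$$
Couple this implementation to the ideal chain until they first differ. By Markov's inequality, the ideal chain violates $\|\nabla f(Y_k)\|\le D$ at some step with probability at most $\epsilon/3$. The remaining coupling failures have total probability at most $n_0\delta=\epsilon/3$. The output therefore has error at most $\epsilon$.

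Here $\lambda=O(\Lambda)$, and each sweep takes $\lceil2N/K\rceil$ rounds. The total is $O(\kappa\Lambda^2(1+d\Lambda^2/K))$. $\square$

## B Lower Bound

### B.1 Proof of Lemma 3

For every sufficiently large prime $p\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [13] construct a connected $6$-regular Cayley graph on a group $\Gamma$ of size $\Theta(p^3)$. Its generators are $g_1^{\pm1},g_2^{\pm1},g_3^{\pm1}$, its girth is at least $2\log_5p$, and its diameter is $D_\Gamma=O(\log p)$. Choose such a prime in $[Q^5,2Q^5]$.

Let $G$ be the subgroup of $\Gamma\times\mathbb Z_L$ generated by $(g_1,1)$, $(g_2,0)$ and $(g_3,0)$. The size and girth bounds follow by projecting onto $\Gamma$. Projection onto $\mathbb Z_L$ gives the required homomorphism.

At most $L$ vertices project to the identity of $\Gamma$, and the balls of radius $D_\Gamma$ around them cover $G$. A shortest path contains at most $2D_\Gamma+1$ vertices of each ball. Hence the diameter is at most $L(2D_\Gamma+1)$. $\square$

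### B.2 Proof of Lemma 4

Call a query a *guess* if its name was not returned before the current round. Within each round, process the guesses first.

Consider an ideal experiment on the infinite $6$-regular tree of reduced words in the generators. All guesses are answered with the empty set. When a named vertex is first queried, draw a uniformly random set of names for its children from the names not yet seen or guessed. Assign these names to the children by an independent uniform bijection. At most $7Q$ vertices are named.

Reveal the real naming only as it is needed. The real and ideal experiments can then be coupled to agree until a guess succeeds or two named tree vertices have the same image in $G$. Before this happens, each new guess succeeds with conditional probability at most $n/(M-8Q)$. The total probability of a successful guess is $O(Q^{-3})$.

The ideal transcript depends on the sets of names but not on the bijections. Given the transcript, the generator labels on the explored tree are therefore uniform among labelings in which opposite directions have inverse labels and the edges leaving each vertex have distinct labels. Every valid labeling of a fixed path has the same number of extensions. Thus the word along that path is a uniform reduced word.

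Let $k=\lceil4\log_5Q\rceil$, so that $2k$ is smaller than the girth. A nonempty reduced word of length at most $2k$ is not the identity in $G$. For a longer word, condition on all but its last $k$ letters. The $5^k$ continuations have distinct endpoints, so the word is the identity with probability at most $Q^{-4}$. A union bound over pairs of named vertices gives collision probability $O(Q^{-2})$.

Now take a named vertex of depth $t\le t_0$. Let $\xi_1,\dots,\xi_t\in\{-1,0,1\}$ be the level increments along its path, and put $\xi_0=0$. Given the preceding letters, $\xi_j$ has mean $\xi_{j-1}/5$. With $S_t=\sum_{j\le t}\xi_j$,
$$\sum_{j\le t}(\xi_j-\xi_{j-1}/5)=\tfrac45S_t+\tfrac15\xi_t$$
is a martingale whose increments are bounded by $6/5$. Azuma's inequality gives $\mathbb P(|S_t|\ge x)\le2e^{-x^2/(8t)}$ for $x\ge1$. The vertex is therefore far with probability at most $2Q^{-3}$.

Outside an event of probability $O(Q^{-2})$, the experiments agree and every named far vertex has depth greater than $t_0$. Querying such a vertex requires querying all non-root vertices on its path, in strictly increasing rounds. This proves both claims. $\square$

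### B.3 Proof of Lemma 5

**(a)** Let $j=|\mathcal N(x)|>0$. By Cauchy–Schwarz,
$$4\rho^2j^2\le\|x\|^2\Big\|\sum_{a\in\mathcal N(x)}u_a\Big\|^2\le81\rho^2(j+j^2/50),$$
so $j\le34$.

Suppose that $\phi_{\{a,b\}}(x)>0$ and $a,b\ne0$. Then $x$ is within $\rho$ of $(1-t)p_a+tp_b$ for some $t$, which we may take to be at most $1/2$ by symmetry. Hence $\|x\|\le9\rho$ and
$$\langle x,u_a\rangle\ge8\rho(1/2-1/100)-\rho\ge2\rho.$$

**(b)** The kernel is $C^2$, and $B_A$ vanishes outside the ball of radius $9\rho$. Put $y=(1-\|z\|^2/\rho^2)_+$. Direct differentiation gives
$$\|\nabla\mathsf k\|\le\rho y^{J-2},\qquad\|\nabla^2\mathsf k\|_{\rm op}\le\rho^2y^{J-2}.$$
With $c_0=e^{-82}$, we have $y^{J-2}\le c_0^{-2}(y^J+c_0^J)$. For $\|x\|\le9\rho$, we also have $|A|c_0^J\le e^{-81J}\le e^{-\|x\|^2/2}$.

It follows that, on this ball, $w=e^{-\|x\|^2/2}+\sum_{e\in A}\phi_e$ satisfies
$$\|\nabla w\|\le C\rho w,\qquad\|\nabla^2w\|_{\rm op}\le C\rho^2w.$$
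The derivative bounds follow from $B_A=\|x\|^2/2+\log w$. Finally, $0\le B_A\le\log(1+e^{82J})$.

**(c)** Define $b_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}B_{A'}$. Möbius inversion gives $B_E=\sum_{A\subseteq E}b_A$.

If $\phi_e(x)=0$ for some $e\in A$, then the terms in $b_A(x)$ cancel in pairs. By (a), at most $6\cdot35=210$ edges of $E$ have $\phi_e(x)>0$. We may therefore take $\mathcal A$ to be all sets of at most $210$ pairs of names. Its size is at most $Q^C$, and (b) gives the norm bound. $\square$

### B.4 Proof of Lemma 6

**Mixture weights.** Let $z_0=(2\pi)^{-r/2}\int\mathsf k$. We have $\mathsf k(z)\le e^{-\|z\|^2/2}$ everywhere. If $\|z\|^2\le2r$, the inequality $\log(1-y)\ge-y-y^2$ for $0\le y\le1/2$ gives $\mathsf k(z)\ge e^{-1-\|z\|^2/2}$. This ball has Gaussian measure at least $1/2$, so $1/6\le z_0\le1$.

Let $\mathsf K$ be the probability measure proportional to $\mathsf k$, so that $\mathsf K\le6\gamma$. Let $\mu_e$ be the convolution of $\mathsf K$ with the uniform measure on the segment for $e$. The unperturbed measure is
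$$\mu_0=\frac{\gamma+z_0\sum_{e\in E}\mu_e}{1+3nz_0},$$
and $e^{-0.02}\le d\mu/d\mu_0\le e^{0.02}$. This gives $d\mu/d\gamma\ge1/(5n)$.

Levels are equidistributed, so at most a $0.03$ fraction of the vertices are not far. At most a $0.06$ fraction of the edges meet these vertices. Every other edge has its tube within the far set, by Lemma 5(a). The Gaussian component has weight at most $0.01$. The points that are not far thus have $\mu$-measure at most $0.07e^{0.02}<0.08$.

**Poincaré inequality.** Both $\gamma$ and $\mathsf K$ are $1$-strongly log-concave, so both satisfy $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$ by the Brascamp–Lieb inequality. For a smooth test function $\psi$, put
$$\bar\psi(y)=\mathbb E_{Z\sim\mathsf K}\psi(y+Z),\qquad \mathcal E_e=\mathbb E_{\mu_e}\|\nabla\psi\|^2,\qquad\mathcal E_0=\mathbb E_\gamma\|\nabla\psi\|^2.$$
Each segment has length at most $16\rho$. By Cauchy–Schwarz and Jensen, any two points $y,y'$ on the segment for $e$ satisfy
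$$|\bar\psi(y)-\bar\psi(y')|^2\le256\rho^2\mathcal E_e.\tag{4}$$

Write $\bar\psi_v$ for the value at the embedded vertex $v$, and let $\psi_*$ be the average of these values. Let $D_G$ be the diameter of $G$. Express each $g\in G$ as a word of length at most $D_G$. Cauchy–Schwarz along that word and translation invariance give
$$\sum_v(\bar\psi_v-\psi_*)^2=\frac1{2n}\sum_{g,v}(\bar\psi_{vg}-\bar\psi_v)^2\le D_G^2\sum_{\{v,v'\}\in E}(\bar\psi_v-\bar\psi_{v'})^2\le C\rho^2D_G^2\sum_e\mathcal E_e.\tag{5}$$

If $v$ is an endpoint of $e$, the Poincaré inequality for $\mathsf K$ and (4) imply
$$\mathbb E_{\mu_e}(\psi-\psi_*)^2\le C\rho^2\mathcal E_e+2(\bar\psi_v-\psi_*)^2.$$
Since $\mathsf K\le6\gamma$, we have $(\bar\psi(0)-\mathbb E_\gamma\psi)^2\le6\mathcal E_0$, and hence
$$\mathbb E_\gamma(\psi-\psi_*)^2\le13\mathcal E_0+2(\bar\psi(0)-\psi_*)^2.$$
The origin is the embedded root, and all mixture weights are within a factor $6$ of one another. Summing these bounds and using (5) shows that $\mu_0$ has Poincaré constant $O(\rho^2D_G^2)=O(L^2\ell^4)$. The bounded density ratio gives the same conclusion for $\mu$.

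**Log-Sobolev inequality.** Let $\mu'=\psi^2\mu$ be a probability measure. The Gaussian LSI and Lemma 5(b) give
$$\begin{aligned}\mathrm{KL}(\mu'\|\mu)&\le\mathrm{KL}(\mu'\|\gamma)+\sup\widetilde B-\inf\widetilde B\\&\le\tfrac12\mathbb E_{\mu'}\|\nabla\log\psi^2+\nabla\widetilde B\|^2+C\rho^2\\&\le4\mathbb E_\mu\|\nabla\psi\|^2+C\rho^2.\end{aligned}$$
By homogeneity, $\operatorname{Ent}_\mu(\psi^2)\le4\mathbb E_\mu\|\nabla\psi\|^2+C\rho^2\mathbb E_\mu\psi^2$ for every $\psi$.

Rothaus' lemma [3, Lemma 5.1.4] states that
$$\operatorname{Ent}_\mu(\psi^2)\le\operatorname{Ent}_\mu\big((\psi-\mathbb E_\mu\psi)^2\big)+2\operatorname{Var}_\mu\psi.$$
Apply the preceding bound to $\psi-\mathbb E_\mu\psi$ and then use the Poincaré inequality. The resulting log-Sobolev constant is $O(L^2\ell^6)$. $\square$

### B.5 Proof of Lemma 7

Condition on the algorithm's randomness. Let $S\in\{0,1\}^{[m]\times\mathcal A}$ have entries $\mathbf 1\{A\subseteq E_i\}$. By Lemma 5(c), evaluating $f$ at $x$ is equivalent to observing
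$$\langle\Phi(x),S+\sigma Z\rangle,\qquad \Phi(x)=(b_A(x^i))_{i,A}.$$
The vector $\Phi(x)$ is known to the algorithm.

Order the queries and apply Gram–Schmidt to these vectors, obtaining directions $v_1,\dots,v_q$. The algorithm then equivalently observes
$$Y_t=\langle v_t,S\rangle/\sigma+\langle v_t,Z\rangle.$$
If a query lies in the span of earlier ones, its answer is already known. In that case let $v_t=0$ and let $Y_t$ be an independent standard Gaussian. All query points and the output are functions of $Y=(Y_1,\dots,Y_q)$.

Each $v_t$ is determined by earlier observations and is orthogonal to the earlier directions. Conditional on the namings and the past, $Y_t$ is therefore Gaussian with variance $1$ and mean of absolute value at most
$$H=\sqrt{m|\mathcal A|}/\sigma.$$
Here $1+H\le Q^{C_0}$ for a universal $C_0$.

The pointwise supremum of the $N(a,1)$ densities over $|a|\le H$ has integral $1+2H/\sqrt{2\pi}\le1+H$. Consequently, the joint law of the namings and $Y$ is at most $(1+H)^q$ times a probability law under which the namings have their original distribution and are independent of $Y$.

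Under this second law, the algorithm queries at most $mQ$ block–name pairs, independently of the namings. Any $k$ distinct pairs are all used with probability at most $(n/M)^k$. Returning to the true law and using $m\le Q$, we obtain
$$\mathbb P(\text{at least }k\text{ hits})\le(1+H)^q(mQn/M)^k\le Q^{C_0q-2k}.$$
Take $k=\lceil C_0q/2\rceil+1$. $\square$

### B.6 Proof of Theorem 4

We may assume that $T\le\kappa(1+d/K)$. Then $q=KT$ satisfies $34(q+1)<Q$. The hypothesis $d\ge C\ell$ ensures that $d$ and $Q$ are sufficiently large and that $m\ge cd/\ell$. Let $C_3$ be a sufficiently large universal constant.

**The case $\kappa\ge C_3\ell^9$.** Choose $L=\lfloor c_1\sqrt\kappa/\ell^4\rfloor$ for a small universal $c_1$, and draw $f$ as in (1). Call the instance *good* if $\|\widetilde B_i-B_{E_i}\|_{C^2}\le1/100$ for all $i$. By Markov's inequality, this fails with probability at most $100mQ^{-3}$.

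A good instance has block-diagonal Hessian and is $\beta$-smooth for a deterministic $\beta=C\ell^2$. The LSI is preserved under products [3], so Lemma 6 gives log-Sobolev constant $O(L^2\ell^6)$. The condition number is $O(L^2\ell^8)$, which is at most $\kappa$ when $c_1$ is small enough. Lemma 6 also gives
$$\mathrm{KL}(N(0,I/\beta)\|\pi)\le\frac d2\log\beta+m\log(5n)\le Cd\log\ell.$$
Thus $f(\cdot/\sqrt\beta)\in\mathcal F(d,\kappa,\Delta)$. Since the rescaling is known, we continue in the original coordinates.

Fix a block $i$, and condition on $Z$, the other namings, and the algorithm's randomness. By Lemma 5(a), the associated graph queries in block $i$ suffice to simulate the algorithm. Including the output point, they occupy $T+1$ rounds. Lemma 4 therefore applies to each block.

With probability $1-O(Q^{-1})$, the instance is good, Lemma 4 holds in every block, and there are at most $C(q+1)$ hits in total. Suppose that
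$$T+1\le t_0\qquad\text{or}\qquad 2C(q+1)/m\le t_0.\tag{6}$$
In either case, at least half of the output blocks are not far on this event. By averaging, there is a fixed good instance for which this happens with probability at least $0.9$.

Under that instance's target, each block fails to be far with probability at most $0.08$. By Markov's inequality, at least half fail with probability at most $0.16$. The total variation error thus exceeds $1/2$, a contradiction.

Both inequalities in (6) must fail. Since $t_0\ge c\kappa/\ell^9$ is at least a large constant, we obtain
$$T\ge c\kappa/\ell^9,\qquad KT\ge cmt_0\ge c\kappa d/\ell^{10}.$$
These imply the claim.

**The case $\kappa<C_3\ell^9$.** Take $f(x)=\|x\|^2/2-\langle z,x\rangle$ with $z\sim N(0,100I)$, so that $\pi=N(z,I)$. With probability at least $0.99$, we have $\|z\|^2\le200d$ and hence $f\in\mathcal F(d,1,\Delta)$.

Each evaluation reveals one linear functional of $z$. If $KT\le d/2$, then given the transcript, $z$ is Gaussian with variance $100$ on a subspace of dimension at least $d/2$. The output $\widehat X$ therefore satisfies
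$$\mathbb P(\|\widehat X-z\|^2\le10d)\le\mathbb P(100\chi^2_{\lceil d/2\rceil}\le10d)\le0.01.$$
The target gives the same ball probability at least $0.9$, so some admissible instance has error greater than $1/2$. It follows that $KT>d/2$, and hence
$$T\ge\frac13\Big(1+\frac dK\Big)\ge\frac{c\kappa}{\ell^{10}}\Big(1+\frac dK\Big).\qquad\square$$
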